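# WHICH LAGRANGE MULTIPLIERS DO LINEAR APPROXIMATIONS ON RANDOM GRIDS FIND?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A convex program can be approximated by linear programs built on a dense grid, and every limit point of their dual solutions is a Lagrange multiplier. We ask which multipliers arise in this way. We assume continuous data on a compact convex set with interior, the generalized Slater condition, and independent grid points whose density is bounded above and away from zero.

For affine constraints and any convex objective, the limit points are almost surely exactly the multipliers whose Lagrangian is not dominated by that of another multiplier. If the constraints are all equations, every multiplier is a limit point, so the dual solutions converge only when the multiplier is unique. These results follow from a theorem on the Fenchel dual that also allows nonsmooth convex constraints. For $C^3$ data with an interior optimum and positive definite Lagrangian Hessians, the limiting Hessians are exactly those that are maximal in the semidefinite order. For one equation and a uniform grid, we give sharp asymptotic bounds on the distribution of the dual variable.

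## Introduction

Magnanti [13] derived the duality theory of convex programming from that of linear programming. He linearized the problem on the first $k$ points of a dense sequence, solved the dual of the resulting linear program (LP), and extracted a convergent subsequence of dual solutions. Its limit is a Lagrange multiplier.

When there are many multipliers, this construction raises two questions:

(1) Is the passage to a subsequence necessary?

(2) Which multipliers can be obtained?

The multipliers are prices, so the second question asks which prices a fine discretization reports.

If an optimal point belongs to the grid, then every multiplier solves the LP duals and no selection takes place. We consider a grid chosen without knowledge of the solution, namely a random one. The set of limit points is then a fixed set, which we identify for affine constraints and, up to equality of Hessians, for smooth problems with positive curvature. In both cases the rule is that a multiplier is discarded only if another has a larger Lagrangian. The meaning of "larger" differs between the two cases.

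To our knowledge these questions have not been treated before. Related work is discussed in section IV.

## Summary of Results

Section I states the assumptions (A1)–(A3), which are in force throughout, and reduces the study of limit points to volume estimates.

Section II makes no smoothness or growth assumption on the objective. Theorem 1 shows that every solution of the Fenchel dual is majorized by the constraint term of some limit multiplier. Theorem 2 deduces the exact limit set for affine constraints. Theorem 3 treats one equation in $R^n$ on a uniform grid. Asymptotically, the LP multiplier lies stochastically between the minimum and the maximum of $n$ independent uniform points of the multiplier interval.

Section III treats smooth problems with an interior optimum, where the selection is governed by curvature (Theorem 4).

## I. Preliminaries

### A. Problem statement and notation

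The primal problem is

$$v=\min_{x\in C} f(x)\quad\text{s.t.}\quad g_i(x)\le 0\ \ (i\le q),\qquad g_i(x)=0\ \ (q<i\le m). \tag{P}$$

We assume the following.

**(A1)** $C\subseteq R^n$ is compact and convex with nonempty interior. The functions $f,g_1,\dots,g_q$ are convex and continuous on $C$, and the other $g_i$ are affine.

**(A2)** (Generalized Slater condition.) Some feasible $\bar x\in\operatorname{int}(C)$ has $g_i(\bar x)<0$ for all $i\le q$. The equality constraints have linearly independent gradients.

**(A3)** The grid points $x^1,x^2,\dots$ are independent, with a common density on $C$ lying between constants $d_0>0$ and $d_1<\infty$.

We fix an optimal point $x^*$ and subtract a constant from $f$ so that $v=0$. Multipliers are row vectors. Put

$$K=\{\pi\in R^m:\pi_i\ge0\text{ for }i\le q\},\qquad L_\pi=f+\pi g .$$

For $\pi\in K$, the Lagrangian $L_\pi$ is convex and $L_\pi(x^*)\le0$. The set of *multipliers* is

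$$\Lambda=\{\pi\in K: L_\pi\ge0\text{ on }C\}.$$

Sets such as $\{L_\pi\le t\}$ are subsets of $C$, and vol denotes Lebesgue measure.

The $k$th linear approximation is

$$v^k=\min\sum_{j\le k}w_jf(x^j)\quad\text{s.t.}\quad \sum_{j\le k}w_jg_i(x^j)\ \begin{cases}\le0&(i\le q)\\=0&(i>q)\end{cases},\quad \sum_{j\le k} w_j=1,\quad w\ge0. \tag{$P^k$}$$

By convexity, $v^k\ge0$. The LP dual maximizes $D^k(\pi)=\min_{j\le k}L_\pi(x^j)$ over $K$. Let $\Pi^k$ be its solution set. Our object of study is

$$\Lambda^\infty=\{\pi:\ \liminf_k\operatorname{dist}(\pi,\Pi^k)=0\}.$$

### B. A one-dimensional case

Minimize $|x|$ over $[-1,1]$ subject to $x=0$. Here $\Lambda=[-1,1]$. If $-a$ and $b$ are the grid points nearest to $0$ on either side, the LP multiplier is $(a-b)/(a+b)$. It depends on the ratio of two gaps, and on a uniform random grid this ratio never settles down.

In higher dimensions, sublevel sets of the Lagrangian take the place of the gaps. These sets may be very thin and very lopsided about $x^*$, which is the main difficulty in section II.

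### C. Limit points and recurrence

The first lemma is essentially Theorem 1A and Corollary 1A.1 of [13]. It applies almost surely, since the grid is almost surely dense.

**Lemma 1:** There is a $c_0>0$ such that

$$\min_{x\in C}\pi g(x)\le-2c_0\|\pi\|\qquad\text{for all }\pi\in K. \tag{1}$$

The set $\Lambda$ is nonempty and compact. For any dense grid and any $\eta>0$, the set $\Pi^k$ is eventually nonempty and within distance $\eta$ of $\Lambda$.

*Proof:* Let $0\ne\pi\in K$. By (A2), either $\pi g(\bar x)<0$, or $\pi g$ is a nonconstant affine function vanishing at the interior point $\bar x$. In both cases $\min_C\pi g<0$. Compactness gives (1), and (1) bounds the closed set $\Lambda$.

For a dense grid and large $k$, we have $D^k(\pi)\le\max f-c_0\|\pi\|$ on $K$, while $D^k(0)\ge\min f$. So these $\Pi^k$ are nonempty and uniformly bounded. By LP duality, $\max D^k=v^k\ge0$. Hence any limit point $\pi$ of the $\Pi^k$ has $L_\pi(x^j)\ge0$ for all $j$, and lies in $\Lambda$. ///

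We use the Hewitt–Savage law [9]: an event that is invariant under finite permutations of an i.i.d. sequence has probability $0$ or $1$. A finite permutation of the grid changes only finitely many $\Pi^k$. Therefore $\operatorname{dist}(\pi,\Lambda^\infty)$ is almost surely constant for each rational $\pi$. It follows that $\Lambda^\infty$ almost surely equals a fixed nonempty compact subset of $\Lambda$. From now on $\Lambda^\infty$ denotes that set.

Call a compact set $Q\subseteq\Lambda$ *recurrent* if, for every open $U\supseteq Q$ and every integer $N\ge1$,

$$\liminf_{k\to\infty}\ \Pr\{\emptyset\ne\Pi^l\subseteq U\text{ for all }k\le l\le Nk\}>0. \tag{2}$$

A multiplier $\pi$ is recurrent if $\{\pi\}$ is.

**Remark 1:** If $Q$ is recurrent, the event in (2) occurs for infinitely many $k$ with positive probability, hence with probability one by the Hewitt–Savage law. Thus $Q$ meets $\Lambda^\infty$. A recurrent multiplier is almost surely a limit point of *every* selection $\pi^k\in\Pi^k$. Since $N$ is arbitrary, it is also a limit point of the arithmetic means of the selection.

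**Lemma 2:** Let $Q\subseteq\Lambda$ be nonempty and compact. Suppose that for each open $U\supseteq Q$ there are constants $\eta,a,b>0$ with the following property. For every large $k$ there are $\sigma\in K$ and $t>0$ such that

$$\operatorname{vol}\{L_\sigma\le2t\}\le b/k, \tag{3}$$

$$\operatorname{vol}\{L_\rho<t\le L_\sigma\le2t\}\ge a/k\quad\text{for all }\rho\in B, \tag{4}$$

where $B=\{\rho\in K:\operatorname{dist}(\rho,\Lambda)\le\eta\}\setminus U$. Then $Q$ is recurrent.

*Proof:* By Lemma 1, it suffices to bound from below the probability that $\Pi^l\cap B=\emptyset$ for all $k\le l\le Nk$. We may assume $B\neq\emptyset$.

Let $S=\{t\le L_\sigma\le2t\}$. For each $\rho\in B$, a grid point conditioned to lie in $S$ satisfies $L_\rho<t$ with probability at least $c=d_0a/(d_1b)$. The condition $L_\rho(x)<t$ says that $(f(x),g(x))$ lies in an open half-space of $R^{m+1}$.

The $\varepsilon$-net theorem [8], [2] provides an integer $J=J(m,c)$ with this property: for any distribution on $R^{m+1}$, with probability at least $1/2$, a sample of $J$ independent points meets every open half-space of measure at least $c$.

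Consider the event that

- exactly $J$ of the first $k$ grid points lie in $S$;
- these $J$ points meet $\{L_\rho<t\}$ for every $\rho\in B$;
- all the others among the first $Nk$ points have $L_\sigma>2t$.

Its probability is at least

$$\frac12\binom kJ\Big(\frac{d_0a}k\Big)^J\Big(1-\frac{d_1b}k\Big)^{Nk},$$

which has a positive limit. On this event $D^l(\rho)<t\le D^l(\sigma)$ for all $\rho\in B$ and $k\le l\le Nk$, so no such $\rho$ belongs to $\Pi^l$. ///

## II. Global Theory

### A. Convex constraints

Let $\mathcal F$ be the set of affine functions $\ell$ such that $f+\ell\ge0$ on $C$ and $\ell\le0$ on the feasible set. These functions vanish at $x^*$. Their gradients are the solutions of the Fenchel dual obtained by splitting P into $f$ on $C$ and the indicator of the feasible set. For $\ell\in\mathcal F$, put

$$\Lambda(\ell)=\{\pi\in K:\ \pi g\ge\ell\text{ on }C\}.$$

This is a compact subset of $\Lambda$. It is nonempty by Lemma 1, applied to the objective $-\ell$. Conversely, if $\pi\in\Lambda$, Fenchel's theorem [13, Theorem 5] gives an affine $\ell$ with $-f\le\ell\le\pi g$ on $C$. So the sets $\Lambda(\ell)$ cover $\Lambda$.

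**Theorem 1:** For every $\ell\in\mathcal F$, the set $\Lambda(\ell)$ is recurrent. In particular, it meets $\Lambda^\infty$.

The obvious choice of $\sigma$ in Lemma 2 is a member of $\Lambda(\ell)$, but its sublevel sets may be too lopsided for (3) and (4) to hold together. We correct this by mixing in a small amount of a vector $\beta$ whose sublevel sets are, in an averaged sense, as small as possible. For $t>0$, define

$$Z(t)=\min_{\pi\in K}\int_Ce^{-L_\pi(x)/t}\,dx .$$

Let $\beta=\beta(t)$ be a minimizer, and let $E$ denote expectation for the density $e^{-L_\beta/t}/Z(t)$ on $C$. The following facts are proved in the appendix.

**Lemma 3:** The minimum is attained, and $Z$ is positive and continuous. Moreover $L_\beta\ge-nt$ on $C$, and $EL_\pi\le nt$ for every $\pi\in K$.

**Lemma 4:** Let $\pi^0,\pi^1\in\Lambda$ and $\Psi=L_{\pi^0}+L_{\pi^1}+L_\beta+nt$. For every $\rho\in K$, the set

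$$T=\{\Psi\le16nt,\ L_\rho\le nt\}$$

has volume at least $\frac12(9e)^{-n}Z(t)$.

*Proof:* The function $\Psi$ is convex and nonnegative, with $\Psi(x^*)\le nt$ and $E\Psi\le4nt$. Hence the compact convex set $A=\{\Psi\le16nt\}$ contains $x^*$ and has probability at least $3/4$. Let $y$ minimize $L_\rho$ over $A$, and put $b=-L_\rho(y)\ge0$.

For $x\in C$, let $\theta=(1+\Psi(x)/(15nt))^{-1}$. Then $x^*+\theta(x-x^*)\in A$, so convexity gives $-b\le\theta L_\rho(x)$. The negative part of $L_\rho$ is thus at most $b(1+\Psi/(15nt))$, and has expectation at most $2b$. By Lemma 3, the positive part has expectation at most $nt+2b$.

By Markov's inequality, $A'=A\cap\{L_\rho\le4nt+8b\}$ has probability at least $1/2$. The density is at most $e^n/Z(t)$, so $\operatorname{vol}A'\ge\frac12e^{-n}Z(t)$. Finally, the set $\frac89y+\frac19A'$ lies in $A$, and on it

$$L_\rho\le-\tfrac89b+\tfrac19(4nt+8b)\le nt.\qquad ///$$

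*Proof of Theorem 1:* If $\mathcal F=\{\ell\}$, then $\Lambda(\ell)=\Lambda$ and Lemma 1 applies. Otherwise choose $\ell'\in\mathcal F$ with $u=\ell-\ell'\not\equiv0$. Take $\pi^0\in\Lambda(\ell)$ and $\pi^1\in\Lambda(\ell')$. Then $L_{\pi^0}\ge f+\ell\ge u$, and similarly $L_{\pi^1}\ge-u$. Both Lagrangians are nonnegative, so

$$L_{\pi^0}+L_{\pi^1}\ge|u|. \tag{5}$$

In particular $Z(t)\le\int_Ce^{-|u|/(2t)}\to0$ as $t\to0$. For large $k$ we may therefore choose $t=t_k\le1$ with $Z(t)=1/k$, and then $t_k\to0$.

*Choice of constants.* Fix an open $U\supseteq\Lambda(\ell)$, and let $B$ be as in Lemma 2 with $\eta=1$. For $\rho\in B$, the function $\rho g-\ell$ is negative somewhere in $C$, hence also at a point where $u\ne0$. Since $B$ is compact, there is a $c\in(0,1]$ such that each $\rho\in B$ has a point $z\in C$ with

$$\rho g(z)-\ell(z)\le-2c,\qquad|u(z)|\ge c. \tag{6}$$

By (1) and Lemma 3, $\beta(t)$ is bounded for $t\le1$. Let $M\ge1$ bound $|L_{\pi^0}|$, $|L_{\pi^1}|$ and all these $|L_{\beta(t)}|$ on $C$. Put

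$$\varepsilon=\frac c{32nM},\qquad\delta=\frac c{8M},\qquad\kappa=\frac{2/\varepsilon+n+1}c .$$

These constants do not depend on $k$ or $\rho$. Take $k$ so large that $\kappa t\le1/2$, and set

$$\sigma=(1-2\varepsilon)\pi^0+\varepsilon\pi^1+\varepsilon\beta .$$

Then $|L_\sigma|\le M$, and (5) and Lemma 3 give

$$\varepsilon(|u|-nt)\le L_\sigma\le\Psi,\qquad|u|\le\Psi. \tag{7}$$

*Proof of (3).* Since $L_\sigma\ge\varepsilon L_\beta$,

$$\operatorname{vol}\{L_\sigma\le2t\}\le\operatorname{vol}\{L_\beta\le2t/\varepsilon\}\le e^{2/\varepsilon}Z(t)=e^{2/\varepsilon}/k .$$

*Proof of (4).* Fix $\rho\in B$, with $z$ as in (6) and $T$ as in Lemma 4. Let $W$ be the set in (4). The function

$$G=L_\rho-(1-2\varepsilon)(f+\ell)=\rho g-\ell+2\varepsilon(f+\ell)$$

is convex. Since $0\le f+\ell\le L_{\pi^0}\le M$, it satisfies

$$G\le L_\rho\le G+L_\sigma+\varepsilon nt,\qquad G(x^*)\le0,\qquad G(z)\le-c. \tag{8}$$

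We shrink $T$ toward $x^*$ and then slide it toward $z$. For $x\in T$ and $0\le s\le1$, put

$$x(0)=x^*+\varepsilon(x-x^*),\qquad x(s)=(1-s)x(0)+sz,\qquad\varphi(s)=L_\sigma(x(s)).$$

By convexity, (7) and (8),

$$G(x(0))\le\varepsilon nt,\qquad\varphi(0)\le16\varepsilon nt\le t/2,\qquad|u(x(0))|\le t/2 .$$

Suppose that $t\le\varphi(s)\le(1+\delta)t$. Since $\varphi(s)\le t/2+sM$, we have $s\ge t/(2M)$. Also $G(x(s))\le\varepsilon nt-sc$. So (8) yields

$$L_\rho(x(s))\le\Big(1+\delta+2\varepsilon n-\frac c{2M}\Big)t=\Big(1-\frac52\delta\Big)t<t .$$

Thus $x(s)\in W$ for every such $s$.

We next bound the measure of these $s$ from below. By (6) and (7),

$$\varphi(\kappa t)\ge\varepsilon(\kappa tc-t/2-nt)\ge2t .$$

The function $\varphi$ is convex with $|\varphi|\le M$ on $[0,1]$, so its slopes on $[0,1/2]$ are at most $4M$. It rises from at most $t/2$ to at least $2t$ on $[0,\kappa t]$. Hence it lies between $t$ and $(1+\delta)t$ on a subinterval of length at least $\delta t/(4M)$.

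For fixed $s\le1/2$, the map $x\mapsto x(s)$ is a homothety of ratio at least $\varepsilon/2$. By Fubini's theorem,

$$\frac{\delta t}{4M}\operatorname{vol}T\le\int_0^{\kappa t}\operatorname{vol}\{x\in T:x(s)\in W\}\,ds\le\kappa t\Big(\frac2\varepsilon\Big)^n\operatorname{vol}W .$$

The factor $t$ cancels. Lemma 4 now gives $\operatorname{vol}W\ge a/k$, with $a>0$ independent of $k$ and $\rho$. Lemma 2 completes the proof. ///

**Corollary 1.1:** Suppose that $x^*\in\operatorname{int}(C)$, that $g$ is differentiable at $x^*$, and that the constraints active at $x^*$ have linearly independent gradients. Then every multiplier is recurrent, and $\Lambda^\infty=\Lambda$.

*Proof:* If $\rho\in\Lambda(\ell)$, the nonnegative function $\rho g-\ell$ vanishes at $x^*$. So $\rho_i=0$ for inactive constraints, and $\rho\nabla g(x^*)=\nabla\ell$. These conditions determine $\rho$. Thus the sets $\Lambda(\ell)$ are singletons, and they cover $\Lambda$. ///

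Here $f$ need not be differentiable, so $\Lambda$ may be large.

### B. Affine constraints

Say that $\pi\in\Lambda$ is *dominated* if some $\rho\in\Lambda$ has $L_\rho\ge L_\pi$ on $C$ and $L_\rho\not\equiv L_\pi$.

**Theorem 2:** Suppose that all the $g_i$ are affine. For $\pi\in\Lambda$, the following are equivalent:

(a) $\pi\in\Lambda^\infty$;

(b) $\pi g(z)=0$ for some feasible $z\in\operatorname{int}(C)$;

(c) $\pi$ is not dominated.

If the functions $g_1,\dots,g_m$ are linearly independent, every such $\pi$ is recurrent.

*Proof:* (a) ⇒ (b). Almost surely all grid points are interior, and some $\Pi^k$ contains a $\rho$ with $\rho_i>0$ whenever $\pi_i>0$. Let $w$ solve $P^k$. Then $z=\sum w_jx^j$ is interior and feasible. By complementary slackness, $g_i(z)=0$ whenever $\pi_i\neq0$.

(b) ⇒ (c). Let $\rho\in\Lambda$ with $L_\rho\ge L_\pi$. The affine function $(\rho-\pi)g$ is nonnegative on $C$ and nonpositive at the interior point $z$. So it vanishes identically.

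(c) ⇒ (a). The function $\ell=\pi g$ belongs to $\mathcal F$, and by (c),

$$\Lambda(\ell)=\{\rho\in K:\rho g\equiv\pi g\}.$$

If the $g_i$ are linearly independent, this set is $\{\pi\}$, and $\pi$ is recurrent by Theorem 1.

In general, Theorem 1 gives $\pi^k\in\Pi^k$ such that, along a subsequence, the coefficients of $\pi^kg$ converge to those of $\pi g$. Every solution $\rho$ of the linear system $\rho\in K$, $\rho g\equiv\pi^kg$ belongs to $\Pi^k$. By Hoffman's bound [10], the distance from a point to the solution set of a consistent linear system is at most the residual times a constant depending only on the matrix. The matrix here does not depend on $k$. So $\operatorname{dist}(\pi,\Pi^k)\to0$ along the subsequence. ///

**Corollary 2.1:** If all constraints are equations, every multiplier is recurrent. Unless the multiplier is unique, almost surely no selection $\pi^k\in\Pi^k$ converges, and neither do its arithmetic means.

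*Proof:* Take $z=\bar x$ in (b), and use (A2) and Remark 1. ///

The limit set need not be convex. Minimize $x_1+x_2$ over $[0,1]^2$ subject to $x_2-2x_1\le0$ and $x_1-2x_2\le0$. Then $\Lambda$ is the quadrilateral with vertices $(0,0)$, $(\frac12,0)$, $(1,1)$, $(0,\frac12)$. Either constraint can be active at a feasible interior point, but not both at once. So $\Lambda^\infty$ consists of the two edges lying on the axes.

### C. A single equation

For one equation we can also bound the probability with which each part of $\Lambda$ is chosen.

**Theorem 3:** Let $m=1$ and $q=0$. Suppose that the grid is uniform and that $\Lambda=[\alpha_0,\alpha_1]$ with $\alpha_0<\alpha_1$. Let $\pi^k\in\Pi^k$ be a measurable selection, defined arbitrarily when $\Pi^k=\emptyset$. For $0<s<1$ and $\pi=\alpha_0+s(\alpha_1-\alpha_0)$,

$$s^n\le\liminf_k\Pr\{\pi^k\le\pi\}\le\limsup_k\Pr\{\pi^k\le\pi\}\le1-(1-s)^n .$$

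For every $n$ and each of the two bounds, there is a problem attaining that bound for all $s$.

*Proof:* Since $L_\pi\ge\max\{(\pi-\alpha_0)g,(\pi-\alpha_1)g\}$, the minimum set of the convex function $L_\pi$ has volume zero. Hence so does each of its level sets. Almost surely, a unique point $y^k$ minimizes $L_\pi$ among $x^1,\dots,x^k$, and $g(y^k)\neq0$.

The concave function $D^k$ has derivative $g(y^k)$ at $\pi$. So when $\Pi^k\ne\emptyset$, we have $\pi^k\le\pi$ if and only if $g(y^k)<0$. Given the second smallest value $t$ of $L_\pi$ on these $k$ points, $y^k$ is uniform on $S_t=\{L_\pi\le t\}$. Also $t\to0$ almost surely. It therefore suffices to bound, as $t\to0$, the fraction $F(t)$ of $S_t$ on which $g<0$.

The perturbation function $v(\theta)=\min\{f(x):x\in C,\ g(x)=\theta\}$ is convex and finite near $0$. Its subdifferential at $0$ is $-\Lambda$. Hence

$$g(S_t)=\{\theta:v(\theta)+\pi\theta\le t\}=[-a_t,b_t],\qquad a_t\sim\frac t{\alpha_1-\pi},\quad b_t\sim\frac t{\pi-\alpha_0},$$

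and $s_t=a_t/(a_t+b_t)\to s$. Shrinking $S_t$ by the ratio $s_t$ about a point of $S_t$ where $g=-a_t$ gives a subset of $S_t\cap\{g\le0\}$. So $F(t)\ge s_t^n$. In the same way, $1-F(t)\ge(1-s_t)^n$.

For sharpness, write $x=(y,z)\in R\times R^{n-1}$. Let $C$ be the unit ball, $g=y$ and $f=\max\{y,\|z\|-y\}$. Then $\Lambda=[-1,1]$, and for small $t$,

$$S_t=\{(y,z):(1+\pi)y\le t,\ \|z\|\le t+(1-\pi)y\}.$$

This is a cone with apex at $y=-t/(1-\pi)$ and base at $y=t/(1+\pi)$, so $F(t)=s^n$. Replacing $g$ by $-g$ attains the upper bound. ///

For $n=1$ the bounds coincide, and the limit law is uniform on $\Lambda$ whatever the objective.

## III. Local Theory

When the data are smooth at an interior optimum, multipliers can fail to be unique only because the active gradients are dependent. All optimal Lagrangians then agree to first order, and Theorem 1 does not distinguish among them.

In this section we assume that $x^*\in\operatorname{int}(C)$, that $f$ and $g$ are $C^3$ near $x^*$, and that

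$$H(\pi)=\nabla^2L_\pi(x^*)$$

is positive definite for every $\pi\in\Lambda$. The last condition holds, for instance, if $\nabla^2f(x^*)$ is positive definite. Write $A\succeq A'$ if $A-A'$ is positive semidefinite. Call $\pi\in\Lambda$ *maximal* if no $\rho\in\Lambda$ has $H(\rho)\succeq H(\pi)$ and $H(\rho)\ne H(\pi)$.

**Theorem 4:** Under the assumptions of this section:

(i) for every $\pi\in\Lambda$, the set $Q=\{\rho\in\Lambda:H(\rho)\succeq H(\pi)\}$ is recurrent;

(ii) every member of $\Lambda^\infty$ is maximal.

Consequently $H(\Lambda^\infty)$ is exactly the set of maximal elements of $H(\Lambda)$. If $H$ is one-to-one on $\Lambda$, then $\Lambda^\infty$ is the set of maximal multipliers, and each of them is recurrent.

Translate so that $x^*=0$. We first show that the LP uses only grid points close to $x^*$.

**Lemma 5:** Let $r_k=((\log k)^2/k)^{1/n}$. There is a constant $M'$ such that, almost surely for all large $k$, every solution $w$ of $P^k$ has $\|x^j\|\le M'r_k$ whenever $w_j>0$.

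*Proof:* For $\rho\in K$ near $\Lambda$, write

$$L_\rho(x)=L_\rho(0)+\gamma x+R(x),\qquad\gamma=\nabla L_\rho(0).$$

There are constants $c,M>0$, independent of $\rho$, such that $c\|x\|^2\le R(x)\le M\|x\|^2$ on $C$. Near $0$ this is Taylor's theorem. It extends to the compact set $C$ because $R$ is convex and uniformly bounded. By Lemma 1, it applies to $\rho\in\Pi^k$ for large $k$.

Consider the $2^n$ cubes $\{x:r_k\le\pm x_i\le2r_k\text{ for all }i\}$, one for each choice of signs. The probability that one of them contains none of $x^1,\dots,x^k$ is at most $2^n\exp(-d_0(\log k)^2)$, which is summable. So almost surely, for large $k$, each cube contains such a point.

Let $\rho\in\Pi^k$, and let $y$ be such a point in the cube whose signs are opposite to those of $\gamma$. Then

$$0\le v^k\le L_\rho(y)\le L_\rho(0)-r_k\|\gamma\|+4nMr_k^2 .$$

Since $L_\rho(0)\le0$, we obtain $\|\gamma\|\le4nMr_k$. We also obtain $v^k-L_\rho(0)\le4nMr_k^2$. If $w_j>0$, complementary slackness gives $L_\rho(x^j)=v^k$. Therefore

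$$c\|x^j\|^2\le4nMr_k(r_k+\|x^j\|),$$

and the claim follows. ///

*Proof of Theorem 4:* (i) Let $U\supseteq Q$ be open. By compactness, we can choose $\eta$ so small that no $\rho$ in the set $B$ of Lemma 2 has $H(\rho)\succeq H(\pi)$. Take $\sigma=\pi$ and $t=k^{-2/n}$. Since $L_\pi(x)\ge c\|x\|^2$, condition (3) holds.

For each $\rho\in B$ there is a vector $y$ with $y^TH(\rho)y<y^TH(\pi)y$. After scaling,

$$\tfrac12y^TH(\rho)y<1<\tfrac12y^TH(\pi)y<2. \tag{9}$$

These inequalities persist, with a uniform margin, for $y$ in a closed ball $Y$ and $\rho$ in a small neighborhood. Finitely many such neighborhoods cover $B$.

Uniformly for $\rho\in B$ and bounded $y$,

$$\frac{L_\rho(\pm\sqrt t\,y)}t=\frac{L_\rho(0)}t\pm\frac{\nabla L_\rho(0)y}{\sqrt t}+\tfrac12y^TH(\rho)y+O(\sqrt t).$$

The first term is nonpositive, and so is the second for one choice of sign. In the same expansion for $L_\pi$, both terms vanish. By (9), for large $k$ the set in (4) contains at least one of $\pm\sqrt t\,y$ for each $y\in Y$. Its volume is thus at least $\operatorname{vol}(Y)/(2k)$, and Lemma 2 applies.

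(ii) Suppose that $\pi,\pi'\in\Lambda$ and that $A=H(\pi')-H(\pi)$ is positive semidefinite and nonzero. Put

$$h(x)=(\pi'-\pi)g(x)=L_{\pi'}(x)-L_\pi(x)=\tfrac12x^TAx+O(\|x\|^3).$$

If $\|x\|\le r$ and $h(x)\le0$, the component of $x$ along an eigenvector of $A$ with positive eigenvalue is $O(r^{3/2})$. So the set $V(r)=\{\|x\|\le r,\ h\le0\}$ has volume $O(r^{n+1/2})$.

The probability that one of the first $2^{i+1}$ grid points lies in $V(M'r_{2^i})$ is therefore $O(i^32^{-i/(2n)})$, which is summable in $i$. The sequence $r_k$ is eventually decreasing. By the Borel–Cantelli lemma and Lemma 5, almost surely for all large $k$, a solution $w$ of $P^k$ has $h(x^j)>0$ whenever $w_j>0$.

Let $\bar g=\sum_jw_jg(x^j)$. Then $(\pi'-\pi)\bar g>0$ and $\pi'\bar g\le0$, so $\pi\bar g<0$. Some $i\le q$ thus has $\pi_i>0$ and $\bar g_i<0$. By complementary slackness, $\rho_i=0$ for every $\rho\in\Pi^k$. Hence $\operatorname{dist}(\pi,\Pi^k)$ is eventually at least the smallest positive component of $\pi$, and $\pi\notin\Lambda^\infty$.

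Finally, if $\pi$ is maximal, then $H$ is constant on $Q$. The last assertions follow from (i), (ii) and Remark 1. ///

As an illustration, take $C=[-1,1]^2$, $f=-x_1+x_1^2+x_2^2$, and the inequality constraints

$$g_1=x_1+x_1^p,\qquad g_2=x_1+x_2^2,\qquad p\in\{2,4\}.$$

In both cases $\Lambda=\{\pi\ge0:\pi_1+\pi_2=1\}$. No multiplier is dominated, since $g_1-g_2$ changes sign.

- For $p=2$, we have $H(\pi)=2\operatorname{diag}(1+\pi_1,1+\pi_2)$, and every multiplier is a limit point.
- For $p=4$, we have $H(\pi)=2\operatorname{diag}(1,1+\pi_2)$, and the LP multipliers converge almost surely to $(0,1)$.

So criterion (c) of Theorem 2 does not extend to nonlinear constraints.

## IV. Concluding Remarks

The approximation $P^k$ is the master problem of Dantzig's generalized programming [6, chapter 24], with columns sampled instead of generated. Its dual is a scenario program in the sense of Calafiore and Campi [4]. For such programs, [4] bounds constraint violation, Seri and Choirat [15] prove consistency of the solutions, and Chen and Mišić [5] bound the error in value. Knight [12] finds limit laws for LP regression estimators about a single true parameter, and Klatt, Munk and Zemel [11] treat a fixed degenerate LP with a random right-hand side. Our results concern which points of a nontrivial dual solution set are approached. For interior point methods, that question leads to maximally complementary multipliers [7]. In the example of section II.B, random grids approach no such multiplier.

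Domination, and its test by an interior point, are the ideas behind the Pareto-optimal Benders cuts of Magnanti and Wong [14]. Theorem 2 shows that, for affine constraints, random linearization makes this selection by itself and reaches every undominated multiplier. The device of prescribing a configuration in a region of volume about $1/k$, used in Lemma 2, comes from the theory of random polytopes; see [1].

The lower bound on the density cannot simply be dropped. In the example of section I.B, use a symmetric law with $\Pr\{|x|\le s\}=e^{1-1/s}$ for $0<s\le1$. The grid is still dense. By the Borel–Cantelli lemma, both gaps are almost surely asymptotic to $1/\log k$, so $\pi^k\to0$.

We have not determined $\Lambda^\infty$ for every convex program. For nonlinear constraints outside Corollary 1.1 and section III, we have only Theorem 1. Theorem 4 does not decide among multipliers with equal Hessians.

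## APPENDIX

We prove Lemma 3. Inequality (10) below is a known bound for log-concave densities (see [3]); we include its short proof.

Let $\pi\in K$. By (1) and convexity, $\pi g\le-c_0\|\pi\|$ on a homothetic copy of $C$ inside $C$, whose ratio $s_0>0$ does not depend on $\pi$. Hence

$$\int_Ce^{-L_\pi/t}\ge s_0^n\operatorname{vol}(C)\,e^{(c_0\|\pi\|-\max f)/t}.$$

Locally uniformly in $t$, the minimization may therefore be confined to a compact subset of $K$. So the minimum is attained, and $Z$ is positive and continuous.

Differentiating the integral at $\beta$ in the direction $\pi-\beta$ gives $EL_\pi\le EL_\beta$ for all $\pi\in K$. Taking $\pi\in\Lambda$ shows that $EL_\beta\ge0$.

Now let $y\in C$ and $0<s<1$. Restrict the integral defining $Z(t)$ to $y+s(C-y)$. Convexity of $L_\beta$ and Jensen's inequality give

$$1\ge s^n\,E\,e^{(1-s)(L_\beta-L_\beta(y))/t}\ge s^ne^{(1-s)(EL_\beta-L_\beta(y))/t}.$$

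Taking logarithms, dividing by $1-s$ and letting $s\to1$, we obtain

$$EL_\beta\le L_\beta(y)+nt. \tag{10}$$

Since $EL_\beta\ge0$, this proves $L_\beta\ge-nt$. With $y=x^*$, it proves $EL_\pi\le EL_\beta\le nt$. ///

## REFERENCES

1. I. Bárány and M. Reitzner, "On the Variance of Random Polytopes," Adv. Math., 225, 1986–2001 (2010).

2. A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth, "Learnability and the Vapnik–Chervonenkis Dimension," J. ACM, 36, 929–965 (1989).

3. S. Bobkov and M. Madiman, "The Entropy per Coordinate of a Random Vector is Highly Constrained under Convexity Conditions," IEEE Trans. Inform. Theory, 57, 4940–4954 (2011).

4. G. Calafiore and M. Campi, "Uncertain Convex Programs: Randomized Solutions and Confidence Levels," Math. Programming, 102, 25–46 (2005).

5. Y.-C. Chen and V. Mišić, "Column-Randomized Linear Programs: Performance Guarantees and Applications," arXiv:2007.10461 (2020).

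6. G. Dantzig, *Linear Programming and Extensions*, Princeton University Press (1963).

7. G. Haeser, O. Hinder and Y. Ye, "On the Behavior of Lagrange Multipliers in Convex and Nonconvex Infeasible Interior Point Methods," arXiv:1707.07327 (2017).

8. D. Haussler and E. Welzl, "ε-Nets and Simplex Range Queries," Discrete Comput. Geom., 2, 127–151 (1987).

9. E. Hewitt and L. Savage, "Symmetric Measures on Cartesian Products," Trans. Amer. Math. Soc., 80, 470–501 (1955).

10. A. Hoffman, "On Approximate Solutions of Systems of Linear Inequalities," J. Res. Nat. Bur. Standards, 49, 263–265 (1952).

11. M. Klatt, A. Munk and Y. Zemel, "Limit Laws for Empirical Optimal Solutions in Stochastic Linear Programs," arXiv:2007.13473 (2020).

12. K. Knight, "Limiting Distributions of Linear Programming Estimators," Extremes, 4, 87–103 (2001).

13. T. Magnanti, "A Linear Approximation Approach to Duality in Nonlinear Programming," Working Paper OR 016-73, Operations Research Center, M.I.T. (1973).

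14. T. Magnanti and R. Wong, "Accelerating Benders Decomposition: Algorithmic Enhancement and Model Selection Criteria," Opns. Res., 29, 464–484 (1981).

15. R. Seri and C. Choirat, "Scenario Approximation of Robust and Chance-Constrained Programs," J. Optim. Theory Appl., 158, 590–614 (2013).
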